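# Landscape Coresets for Monotonic Kernels: Deep Local Minima of Sums of Sigmoids and more

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset for a monotonic function $f$ is a weighted subset of $P\subset\mathbb R^d$ that approximates the loss $\sum_{p\in P}f(p\cdot x)$ at every query $x$. Without regularization, it may have to contain all of $P$. We ask whether this remains true if only the *landscape* of the loss must be preserved, meaning its local minima and the barriers between them. It does not. We prove: (i) A sum of non-negative quasiconvex functions on $\mathbb R^d$, such as a sum of sigmoids, has at most $(6/\varepsilon)^d$ local minima that are pairwise separated by barriers of relative height $\varepsilon$. (ii) Dividing the terms by independent exponential variables and minimizing their maximum reaches the basin of any prescribed query with probability at least $(\varepsilon/6)^d$. (iii) Every input has a weighted subset of size $\tilde O((C/\varepsilon)^{d+2})$ that preserves its landscape up to $1+\varepsilon$, with no regularization and no bound on the norms. (iv) For the sigmoid, (i) is tight up to the constant $6$, and the exponent in (iii) is tight up to an additive constant.

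## 1 Introduction

A common way to learn from a large dataset is to shrink it to a weighted sample and pass the sample to an existing solver. When the loss is not convex, the solver is usually a local search method such as BFGS. Tolochinsky, Jubran and Feldman [21] studied this approach for *monotonic kernels*, which are losses $\sum_{p\in P}f(p\cdot x)$ with $f$ non-decreasing. Their non-convex example is the sigmoid $\sigma(t)=1/(1+e^{-t})$.

**Challenges.** Three facts stand in the way.

**(i) No coresets.** For the sigmoid, some sets of $n$ points in $\mathbb R^3$ have no proper weighted subset that approximates the loss at every query [21].

**(ii) The price of regularization.** If $P$ lies in the unit ball, adding $\|x\|^2/k$ to every term restores small coresets. However, it changes the objective, and the size bounds grow without limit as the regularization is weakened.

**(iii) Many local minima.** Even for a single sigmoid neuron in fixed dimension, the number of local minima can grow with $n$ [4].

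**The question.** In the counterexample of [21], all points lie in an open halfspace. There is thus a direction in which every term decreases, and a local search has no reason to stop at any of the hard queries. Is regularization still needed if we only want to preserve the local minima of the loss and the barriers between them?

### 1.1 Landscape coresets

The *barrier* between two queries is the least cost that a path between them must reach. Two local minima are *$\varepsilon$-separated* if their barrier exceeds both of their costs by a factor of more than $1+\varepsilon$. This is the natural resolution for coresets, since a relative error of order $\varepsilon$ can create or erase anything shallower.

A *landscape coreset* is a weighted subset that comes with a set of queries, called anchors. Every query can be moved to an anchor while hardly increasing either the original cost or the coreset cost. At the anchors, the two costs have nearly the same values and nearly the same barriers. The two losses then have the same deep basins, although they may differ greatly at other queries.

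### 1.2 Our contribution

Throughout, $C$ and $c$ denote positive absolute constants, which may change between statements.

**(i)** We prove that a sum of non-negative continuous quasiconvex functions on $\mathbb R^d$ has at most $(6/\varepsilon)^d$ pairwise $\varepsilon$-separated local minima. The bound does not depend on the number of terms, their smoothness or their range; see Theorem 9.

**(ii)** We derive this from a property of one random $\mathcal L_\infty$ problem. Its solution beats any fixed query *term by term*, up to a total relative error $\eta$, with probability at least $\eta^d/(1+\sqrt\eta)^{2d}$; see Theorem 8.

**(iii)** We construct a landscape coreset of size $(C/\varepsilon)^{d+2}\log^2(2/\varepsilon)$ for every continuous monotonic kernel and every input, with or without regularization; see Theorems 12 and 13.

**(iv)** We give sums of sigmoids with $(c/\varepsilon)^d$ separated local minima, and sums of sigmoids whose landscape coresets need $(c/\varepsilon)^{d-3}/\log(1/\varepsilon)$ points; see Theorem 6.

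### 1.3 Related Work

For regularized sigmoids in the unit ball, the coreset size of [21] was improved to $O(dk\log k/\varepsilon^2)$ in [2] and to $\tilde O(k/\varepsilon^2)$ in [1]. For regularized logistic regression, size $k^{1/5-o(1)}$ is necessary already in $\mathbb R^3$ [8]. Without regularization, the bounds of [19] depend on a parameter of the data. These coresets approximate every query. Our guarantee is weaker and our size is exponential in $d$, but it depends only on $d$ and $\varepsilon$. Coresets that follow a non-convex loss locally during training appear in [23]. Our definition is modelled on the interleaving of merge trees [18].

Auer, Herbster and Warmuth [4] showed that a sigmoid neuron with the square loss can have $\lfloor n/d\rfloor^d$ local minima. For bounded $f$, Haussler's packing theorem [14] bounds the number of minima that are separated by an *additive* barrier $\varepsilon n\sup f$. This deteriorates for relative barriers when the loss is much smaller than $n\sup f$, that is, when the model fits well.

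The closest earlier work is Clarkson's bound of $\binom{j+d-1}{d-1}$ on the local minima of the $j$-level of a hyperplane arrangement [6], with its extensions to LP-type problems [12, 17]. These results count unweighted violated constraints, and the bounds grow with the level. From them we borrow the idea of inverting an identity that holds at every sampling rate. Our identity instead uses two rates, split at the query to be dominated.

Passing between sums and maxima with exponential variables is a known sketching technique [3], and randomly weighted maxima are used in multi-objective optimization [13]. The general size bounds for approximate Pareto sets [7, 20] are exponential in the number of objectives, which is $n$ here. Our sampling step is sensitivity sampling [11, 15]. As in [21, 22], the sampling probabilities come from $\mathcal L_\infty$ problems, although we do not peel $\mathcal L_\infty$ coresets.

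### 1.4 Paper Organization

Section 2 gives the definitions and Section 3 the lower bounds. Section 4 presents the random $\mathcal L_\infty$ problem and the coreset construction, and Section 5 applies them to monotonic kernels. Proofs that are not given in the text are in Appendices A–D. Appendix E states the known results that we use.

## 2 Preliminaries

Unless stated otherwise, the query set $X\subset\mathbb R^d$ is non-empty, compact and convex. None of our bounds depends on $X$, and Section 5 treats $X=\mathbb R^d$. A function is *quasiconvex* if its sublevel sets are convex. We write $a_+=\max\{a,0\}$.

**Definition 1 (family, kernel instance).** A *family* is a finite list of continuous quasiconvex functions $f_i:X\to[0,\infty)$ whose sum $F$ is positive on $X$. A *kernel instance* is a family $f_0,\dots,f_n$ in which
$$f_i(x)=\varphi_i(p_i\cdot x)\qquad(1\le i\le n),$$
where $P=\{p_1,\dots,p_n\}\subset\mathbb R^d$ and each $\varphi_i:\mathbb R\to[0,\infty)$ is continuous and quasiconvex. The term $f_0$ is the regularizer, and it is omitted if it is identically zero. We write $F_P=F$. The cost of a weighted subset $(Q,u)$ is $F_Q=f_0+\sum_{p_i\in Q}u_if_i$, where $u_i\ge0$.

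A monotonic kernel with input weights $w_i>0$ is the case $\varphi_i=w_if$. As in [1], the regularizer is not reweighted.

**Definition 2 (barrier).** The *barrier* between $x,y\in X$ is
$$H(x,y)=\inf_\gamma\max_t F(\gamma(t)),$$
where $\gamma$ ranges over the continuous paths in $X$ from $x$ to $y$. The queries are *$\varepsilon$-separated* if $H(x,y)>(1+\varepsilon)\max\{F(x),F(y)\}$.

Note that $H(x,x)=F(x)$ and $H(x,y)\le\max\{H(x,z),H(z,y)\}$. A subscript $P$ or $Q$ indicates which cost is used.

**Definition 3 ($\varepsilon$-landscape coreset).** A weighted subset $(Q,u)$ is an *$\varepsilon$-landscape coreset* if there is a set $Z\subseteq X$ of *anchors* such that:

(a) every $x\in X$ has an anchor $z\in Z$ with $H_P(x,z)\le(1+\varepsilon)F_P(x)$ and $H_Q(x,z)\le(1+\varepsilon)F_Q(x)$;

(b) for all $z,z'\in Z$, possibly equal, $H_P(z,z')$ and $H_Q(z,z')$ are within a factor $1+\varepsilon$ of each other.

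An ordinary $(\varepsilon/2)$-coreset satisfies this with $Z=X$, for $\varepsilon\le1$. The definition has two consequences, and both also hold with $P$ and $Q$ exchanged.

- If a solver that runs on $Q$ returns $x$, then the anchor $z$ of $x$ satisfies $F_P(z)\le(1+\varepsilon)^2F_Q(x)$.
- If $x,y$ are $\varepsilon$-separated for $P$, then their anchors satisfy $H_P(z,z')\ge H_P(x,y)$, and so $H_Q(z,z')\ge H_P(x,y)/(1+\varepsilon)$.

Thus deep basins are neither lost nor created.

**Definition 4 (domination).** Let $D(z,x)=\sum_i\big(f_i(z)-f_i(x)\big)_+$. We say that $z$ *$\eta$-dominates* $x$ if $D(z,x)\le\eta F(z)$. A set $Z$ is *$\eta$-dominating* if every query is $\eta$-dominated by a member of $Z$.

**Lemma 5.** On the segment between $x$ and $z$, the cost is at most
$$M(x,z):=\sum_i\max\{f_i(x),f_i(z)\}=F(x)+D(z,x).$$
If $z$ $\eta$-dominates $x$ and $\eta<1$, then $D(z,x)\le\frac{\eta}{1-\eta}F(x)$.

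*Proof.* The first claim is quasiconvexity, applied to each term. The second follows from $F(z)\le F(x)+D(z,x)$. ∎

## 3 Lower Bounds

We first show how complicated the landscape of a sum of sigmoids can be.

**Walls.** Two steep sigmoids that face each other sum to about $2$ inside a slab and to about $1$ outside it. Such a pair is a wall of height $1$, and its price is that it raises the cost everywhere by $1$. A grid with $R$ walls along each of $d$ axes has about $R^d$ cells, but its barriers have relative height only about $1/(dR)$.

To avoid losing the factor $d$, we take the directions of the walls from an error-correcting code. A path that leaves a cell must then climb $\Omega(d)$ walls at once. For the bound on coresets, we use cells that lie on a sphere, since each of them can be raised by a sigmoid of its own.

**Theorem 6.** There is $c>0$ for which the following holds. Let $\varepsilon\in(0,c)$ and $f=\sigma$. Let $X$ be a sufficiently large ball around the origin, and let $f_0(x)=\lambda\|x\|^2$ with $\lambda\ge0$ sufficiently small, both in terms of $d$ and $\varepsilon$.

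(i) If $d\ge2$, some weighted set in the unit ball of $\mathbb R^d$ has at least $(c/\varepsilon)^d$ pairwise $\varepsilon$-separated local minima.

(ii) If $d\ge4$, some weighted set in the unit ball of $\mathbb R^d$ has no $\varepsilon$-landscape coreset with fewer than $(c/\varepsilon)^{d-3}/\log(1/\varepsilon)$ points.

The proof is in Appendix A. The next section shows that no input is much worse.

## 4 Landscape Coresets For Quasiconvex Functions

### 4.1 Random $\mathcal L_\infty$ problems

A maximum of quasiconvex functions is quasiconvex, although their sum need not be. We draw independent standard exponential variables $E_i$ and define
$$z=\arg\min_{y\in X}\ \max_i\frac{f_i(y)}{E_i}.\tag{1}$$
The following condition rules out ties.

**Definition 7 (regular family).** A family is *regular* if for all distinct $y,z\in X$ there are points $v\in X$, arbitrarily close to $z$, such that $f_i(v)<\max\{f_i(y),f_i(z)\}$ for every $i$.

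Families of strictly quasiconvex functions are regular. So is a strictly increasing kernel on a Euclidean ball, with $f_0=\lambda\|x\|^2$ and $\lambda\ge0$, if every $d$ or fewer points of $P$ are linearly independent; see Lemma 18.

**Theorem 8.** Every family has a probability distribution $\pi$ on $X$ such that, for all $x\in X$ and $\eta\in(0,1/2]$,
$$\Pr_{z\sim\pi}\big[z\ \eta\text{-dominates }x\big]\ \ge\ \frac{\eta^d}{(1+\sqrt\eta)^{2d}}\ \ge\ \Big(\frac\eta3\Big)^d.$$
If the family is regular, $\pi$ can be taken to be the distribution of (1).

**Intuition behind Theorem 8.** Suppose that the $f_i$ are the $d+1$ barycentric coordinates on a simplex. Then (1) is uniform in the simplex, and it $\eta$-dominates a given vertex with probability exactly $\eta^d$. The theorem says that, as $\eta\to0$, no family is asymptotically worse.

For the proof, we stretch each term by a factor $A$ above its value at $x$. This changes the probabilities of the possible solutions of (1), but they still add up to $1$. A solution is determined by at most $d+1$ terms, and at most $d$ of them are stretched there, since otherwise $x$ would improve on it. This gives an identity for every $A>0$, which we invert; see Appendix B.

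**Theorem 9.** For every family and every $\varepsilon\in(0,1]$, a set of pairwise $\varepsilon$-separated queries has size at most
$$\big(1+\sqrt{1+1/\varepsilon}\big)^{2d}\le(6/\varepsilon)^d.$$

*Proof.* Let $\eta=\varepsilon/(1+\varepsilon)$. If $z$ $\eta$-dominates $x$, then $H(x,z)\le(1+\varepsilon)F(x)$ by Lemma 5. Hence no $z$ can $\eta$-dominate two $\varepsilon$-separated queries. The corresponding events in Theorem 8 are therefore disjoint, and each has probability at least $(1+\eta^{-1/2})^{-2d}$. ∎

### 4.2 From $\mathcal L_\infty$ problems to landscape coresets

Repeating (1) gives the anchors.

**Lemma 10.** Let $\eta,\delta\in(0,1/2]$. For a kernel instance, $N\ge(C/\eta)^d\log\frac1{\eta\delta}$ independent draws from $\pi$ form an $\eta$-dominating set with probability at least $1-\delta$.

> **Algorithm 1: Landscape-Coreset$(P,N,m)$**
>
> **Input:** A kernel instance $f_0,\dots,f_n$ and integers $N,m\ge1$.
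>
> **Output:** A weighted subset $(Q,u)$ and its anchors $Z$.
>
> 1. Draw a set $Z$ of $N$ independent points from $\pi$. For a regular instance, solve (1) $N$ times.
> 2. Set $s_i:=\max_{z\in Z}f_i(z)/F_P(z)$ for $1\le i\le n$, and $t:=\sum_{i=1}^ns_i$.
> 3. Set $u:=0$. If $t>0$, repeat $m$ times: draw $i$ with probability $s_i/t$, and add $t/(ms_i)$ to $u_i$.
> 4. Return $Q:=\{p_i:u_i>0\}$, $u$ and $Z$.

**Intuition behind Algorithm 1.** The number $s_i$ is the sensitivity of $p_i$ with respect to the anchors alone, so $t\le N$. The sample cannot estimate $F_P(x)$ for a general $x$. It can estimate $D(z,x)$ for every $x$ and every anchor $z$, because the $i$th term of $D(z,x)$ is at most $f_i(z)$. These estimates are all that Definition 3 requires.

**Lemma 11.** Let $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$ and $N\ge2$, and let $Z$ be an $(\varepsilon/10)$-dominating set of at most $N$ points. If
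$$m\ge CN\varepsilon^{-2}\big(d\log N+\log(1/\delta)\big),$$
then, with probability at least $1-\delta$, Lines 2–4 return an $\varepsilon$-landscape coreset with anchors $Z$. This also holds for $X=\mathbb R^d$.

**Theorem 12.** Let $\varepsilon,\delta\in(0,1)$. There are integers
$$N\le\Big(\frac C\varepsilon\Big)^d\log\frac2{\varepsilon\delta},\qquad m\le\Big(\frac C\varepsilon\Big)^{d+2}\log^2\frac2{\varepsilon\delta}$$
such that, for every kernel instance, Algorithm 1 returns an $\varepsilon$-landscape coreset of size at most $m$ with probability at least $1-\delta$. Moreover, the anchor of $x$ can be taken to be any $z\in Z$ that minimizes $D_Q(z,x)/F_Q(z)$, and both paths in Definition 3(a) can be taken to be the segment from $x$ to $z$.

**Discussion behind Theorem 12.** The last sentence means that $P$ can be discarded. One runs any solver on $Q$ and rounds its output to an anchor, using only $Q$ and $Z$. The theorem does not say that the solver follows the same trajectory on $P$ and on $Q$. For a regular instance, the main cost of the construction is solving $N$ quasiconvex programs [9].

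## 5 Example Applications: Sigmoids and Other Activations

We now return to the setting of the impossibility theorem of [21], in which the queries range over all of $\mathbb R^d$.

**Theorem 13.** Let $f:\mathbb R\to(0,\infty)$ be continuous and non-decreasing, for example $f=\sigma$. Let $P\subset\mathbb R^d$ be any finite set with positive weights $w$, let $\lambda\ge0$, and let
$$F_P(x)=\sum_{p\in P}w(p)f(p\cdot x)+\lambda\|x\|^2\qquad(x\in\mathbb R^d).$$
For every $\varepsilon\in(0,1)$, $F_P$ has at most $(6/\varepsilon)^d$ pairwise $\varepsilon$-separated local minima. It also has an $\varepsilon$-landscape coreset of size at most $(C/\varepsilon)^{d+2}\log^2(2/\varepsilon)$.

**Supporting other losses.** The square loss of a sigmoid neuron has the terms $(\sigma(p_i\cdot x)-y_i)^2$, which are quasiconvex. Hence, whenever this loss is positive, Theorems 9 and 12 apply to it on any ball. It may have $\lfloor n/d\rfloor^d$ local minima [4], but at most $(6/\varepsilon)^d$ of them are pairwise $\varepsilon$-separated. The same holds for the ramp loss, and for robust regression with a continuous loss that is non-decreasing in the absolute residual.

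## 6 Conclusion

Regularization is needed to approximate a sum of sigmoids at every query, but not to preserve its deep local minima and their barriers. The worst-case number of such minima is $\Theta(1/\varepsilon)^d$ for $d\ge2$. Up to logarithms, the worst-case size of a landscape coreset is between $(c/\varepsilon)^{d-3}$ and $(C/\varepsilon)^{d+2}$. The exact exponent remains open, and we have not evaluated the construction experimentally.

## A Proofs of the Lower Bounds

In this appendix, $\ell=d-1$ and $q=2\ell$. The next lemma uses the standard random construction of low-density parity-check codes, which goes back to Gallager.

**Lemma 14.** There is an $\ell$-dimensional subspace $Y\subset\mathbb R^q$ such that:

(i) for every integer $R\ge1$, the set $G=Y\cap\mathbb Z^q\cap[-R,R]^q$ has at least $(R/13)^\ell$ points;

(ii) every nonzero $h\in Y$ has more than $q/300$ coordinates with $|h_j|\ge q^{-q-2}\|h\|_\infty$.

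*Proof.* Form an $\ell\times q$ matrix in which each column is the sum modulo $2$ of six independent, uniformly random standard basis vectors. If $s$ columns sum to zero modulo $2$, then their $6s$ choices fall within some $3s$ rows. The probability that this happens for some $1\le s\le q/300$ is at most
$$\sum_s\binom{2\ell}s\binom\ell{3s}\Big(\frac{3s}\ell\Big)^{6s}\le\sum_s\Big(\frac{54e^4s^2}{\ell^2}\Big)^s\le\sum_{s\ge1}7^{-s}<1.$$
So there is such a $0/1$ matrix in which every $q/300$ or fewer columns are independent modulo $2$, and hence over $\mathbb R$. Keep a real basis of its rows, and add standard basis vectors as rows until the rank is $\ell$. The resulting matrix $A$ has $\ell$ nonzero rows, at most $13\ell$ ones, and the same independence property. Let $Y=\ker A$.

(i) On $\{0,\dots,R\}^q$, a row with $w$ ones takes at most $w(R+1)$ values. By the AM–GM inequality, $A$ takes at most $(13(R+1))^\ell$ values there. Some fibre therefore has at least $((R+1)/13)^\ell$ points. Subtracting one of them from all of them gives points of $G$.

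(ii) Let $\theta=q^{-q-2}\|h\|_\infty$ and $S=\{j:|h_j|\ge\theta\}$. If $|S|\le q/300$, then $A$ has an invertible square submatrix $A'$ with column set $S$. From $Ah=0$ we get $\|A'h_S\|_\infty\le q\theta$. Cramer's rule gives $\|h\|_\infty=\|h_S\|_\infty\le q!\,q\theta<\|h\|_\infty$, a contradiction. ∎

**The construction.** Assume $\varepsilon\le10^{-6}$, and set
$$R=\Big\lfloor\frac{10^{-6}}\varepsilon\Big\rfloor,\quad T=3q(R+1),\quad\omega=\frac q{60000},\quad\Lambda=\frac T\omega,\quad\kappa=\frac1{8Rq^{q+3}},\quad L=\frac\Lambda\kappa.$$
Then $2\varepsilon T\le\omega$. Hence multiplying or dividing a number in $[0,2T]$ by $1+\varepsilon$ changes it by at most $\omega$.

Identify $\mathbb R^d$ with $\mathbb R\times Y$, and write a query with positive first coordinate as $x=(t,ty)$. A *wall* is a pair of input points whose cost is $\sigma(\alpha)+\sigma(\beta)=1+W$, where $\alpha,\beta$ are linear in $x$ and $\alpha+\beta\ge0$ for $t>0$. Since $W=\sigma(\alpha)-\sigma(-\beta)$, for $t>0$ we have
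$$0\le W\le\min\Big\{e^{\min\{\alpha,\beta\}},\frac{\alpha+\beta}4\Big\},\qquad W\ge1-2e^{-\min\{\alpha,\beta\}}.$$
We use two kinds of walls.

- *Angular walls*, of weight $1$. For $1\le j\le q$ and each integer $a\in[-R-1,R]$, take $\alpha=Lt(y_j-a-\kappa)$ and $\beta=Lt(a+1-\kappa-y_j)$. Let $t\ge1$. Then $W\le1/\Lambda$ if $y_j$ is an integer, and $W\ge1/2$ if $y_j\in[a+2\kappa,a+1-2\kappa]$.
- *Radial walls*, of weight $q$. For $a=0,\dots,R$, take $\alpha=t/\Lambda^{4a-1}$ and $\beta=-t/\Lambda^{4a+1}$. Then $W\ge1/4$ at $t=\Lambda^{4a}$. At $t=\Lambda^{4a'+2}$ with $a'$ an integer, either $\beta\le-\Lambda$ or $\alpha\le1/\Lambda$, and so $W\le1/\Lambda$.

Let $F^\circ$ be the total cost of the walls. Their total weight is $T$, so $F^\circ\ge T$ for $t>0$. For each integer $0\le a<R$ and each $v\in G$, define the *cell*
$$U_{a,v}=\Big\{(t,ty):\ \Lambda^{4a}\le t\le\Lambda^{4a+4},\ y\in Y,\ \|y-v\|_\infty\le\frac1{4qR}\Big\},$$
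with *centre* $\Lambda^{4a+2}(1,v)$. The cells have disjoint interiors, and
$$F^\circ\le T+\omega\ \text{ at each centre},\qquad F^\circ\ge T+50\omega\ \text{ on the boundary of each cell}.\tag{2}$$
Indeed, at a centre every wall has $W\le1/\Lambda$. At the two extreme values of $t$, a radial wall adds at least $q/4$. If $\|y-v\|_\infty=1/(4qR)$, then Lemma 14(ii) gives more than $q/300$ coordinates with $2\kappa\le|y_j-v_j|\le1/2$, and each of them adds at least $1/2$.

Take $X$ large enough to contain all cells, and $\lambda$ small enough that $f_0\le\omega$ on them. Scaling the input points down and the queries up by a common factor places all input points, including those added below, in the unit ball.

*Proof of Theorem 6(i).* By (2), the minimum of $F^\circ+f_0$ on a cell is at most $T+2\omega$ and is attained in the interior. It is therefore a local minimum. A path between two of these minima meets the boundary of a cell, where the cost is at least $T+50\omega>(1+\varepsilon)(T+2\omega)$. The number of cells is $R|G|\ge(R/13)^d\ge(c/\varepsilon)^d$. ∎

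*Proof of Theorem 6(ii).* By the pigeonhole principle, at least $|G|/(2qR^2)$ points of $G$ have the same squared norm $\rho$. Let $G'$ be this set. Distinct $v,v'\in G'$ satisfy $v\cdot v'\le\rho-1$. For $\xi\subseteq G'$, let $P_\xi$ consist of the walls together with one point for each $v\in\xi$, with cost
$$25\omega\,\sigma\big(Lt(y\cdot v-\rho+\tfrac12)\big).$$
The quantity $y\cdot v-\rho+\frac12$ is at least $\frac14$ on $U_{0,v}$, and at most $-\frac14$ on $U_{0,v'}$ for $v'\in G'\setminus\{v\}$. Moreover $25|G'|e^{-L/4}\le1$. So the cost $F_\xi\ge F^\circ$ of $P_\xi$ satisfies
$$\big|F_\xi-F^\circ-25\omega\cdot\mathbf 1[v\in\xi]\big|\le2\omega\quad\text{on }U_{0,v}\qquad(v\in G').\tag{3}$$

Let $\Gamma_v=\{x\in U_{0,v}:F^\circ(x)\le T+10\omega\}$, which does not depend on $\xi$. Let $(Q,u)$ be an $\varepsilon$-landscape coreset of $P_\xi$. We show that it determines $\xi$.

**Case $v\notin\xi$.** The centre of $U_{0,v}$ has $F_\xi\le T+3\omega$. Its barrier to its anchor $z$ is thus at most $T+4\omega$. By (2), $z$ lies in the same cell, so $z\in\Gamma_v$. Definition 3(b) gives $\min_{\Gamma_v}F_Q\le T+5\omega$.

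**Case $v\in\xi$.** Every $x\in\Gamma_v$ has $F_\xi(x)\le T+37\omega$. By (2), its anchor $z$ again lies in the same cell, and (3) gives $F_\xi(z)\ge T+23\omega$. Hence $F_Q(x)\ge F_\xi(z)/(1+\varepsilon)^2\ge T+21\omega$.

It remains to count coresets. All the sets $P_\xi$ are contained in one set of $n_0\le2T+|G'|$ points. On the cells $U_{0,v}$ these points satisfy $|p\cdot x|\le\Theta:=5qR^2L\Lambda^4$. Round the coefficient of each sigmoid in $F_Q$ as follows.

1. Cap it at $4Te^\Theta$. If this changes anything, then $F_Q\ge2T$ on these cells both before and after.
2. Replace it by $0$ if it is below $\omega/n_0$.
3. Otherwise round it up to an integer power of $1+\varepsilon$.

After rounding, $\min_{\Gamma_v}F_Q$ is at most $T+6\omega$ for $v\notin\xi$ and at least $T+20\omega$ for $v\in\xi$. So the rounded coreset still determines $\xi$. One point and its rounded coefficient can be described with $O(d\log(d/\varepsilon))$ bits, while there are $2^{|G'|}$ sets $\xi$. For some $\xi$, every landscape coreset therefore has
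$$|Q|\ge\frac{(R/13)^{d-1}}{2qR^2\cdot O(d\log(d/\varepsilon))}\ge\frac{(c/\varepsilon)^{d-3}}{\log(1/\varepsilon)}.$$
The last step uses $d\ge4$ to absorb the factors polynomial in $d$. ∎

## B Random $\mathcal L_\infty$ Problems

### B.1 The distribution of the minimizer

Fix a regular family. For every non-empty index set $B$, the function $\max_{i\in B}f_i/E_i$ has a unique minimizer, because Definition 7 improves on any two distinct minimizers. The minimizer thus depends continuously on $(E_i)_{i\in B}$.

Let $X_B$ be the set of $z\in X$ such that $f_i(z)>0$ for all $i\in B$, and no $y\in X$ has $f_i(y)<f_i(z)$ for all $i\in B$. Let $S_B\subset\mathbb R^B$ be its image under $z\mapsto(f_i(z))_{i\in B}$. Without the positivity condition, the set is compact and the map is injective on it by regularity. Hence $S_B$ is Borel and the inverse $s\mapsto z(s)$ is continuous.

The set $S_B$ lies on the boundary of
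$$\{s\in\mathbb R^B:\text{ some }y\in X\text{ has }f_i(y)\le s_i\text{ for all }i\in B\}.$$
This set is closed under increasing coordinates. Its boundary is therefore a Lipschitz graph over $(1,\dots,1)^\perp$, and almost everywhere it has a unit normal $\nu(s)$ with non-negative coordinates. We write $dS$ for surface measure. When $|B|=1$, this is counting measure and $\nu=1$.

**Lemma 15.** Let $z$ be given by (1), and let $\mathbf B$ be the set of indices that attain the maximum at $z$. Then $|\mathbf B|\le d+1$ almost surely, and for every Borel function $\chi\ge0$,
$$\mathbb E\,\chi(\mathbf B,z)=\sum_{B\neq\emptyset}(|B|-1)!\int_{S_B}\chi(B,z(s))\,\frac{s\cdot\nu(s)}{F(z(s))^{|B|}}\,dS(s).\tag{4}$$

*Proof.* The optimal value in (1) is positive because $F>0$. Denote it by $1/\tau$. The convex sets $\{y\in X:\tau f_i(y)<E_i\}$ have empty intersection. By Helly's theorem, so do those indexed by some $B'$ with $|B'|\le d+1$. Then $z$ and $1/\tau$ are the minimizer and the value of the subproblem $B'$. For a fixed $B'$, that minimizer and value depend only on $(E_i)_{i\in B'}$, so almost surely no index outside $B'$ attains that value at that point. A union bound over $B'$ gives the first claim.

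Next, $\mathbf B=B$ and the minimizer is $z$ if and only if $z\in X_B$ and, for some $\tau>0$,
$$E_i=\tau f_i(z)\quad(i\in B),\qquad E_i>\tau f_i(z)\quad(i\notin B).\tag{5}$$
Sufficiency follows from the definition of $X_B$. For necessity, suppose that some $y$ improves all the terms in $B$. By regularity, so do points arbitrarily close to $z$. By continuity, these points have a smaller maximum, which is a contradiction.

Every ray from the origin meets $S_B$ at most once. So $(\tau,s)\mapsto\tau s$ is injective on $(0,\infty)\times S_B$, and its Jacobian is $\tau^{|B|-1}\,s\cdot\nu(s)$. The density of $(E_i)_{i\in B}$ at $\tau s$, multiplied by the probability of the inequalities in (5), is $e^{-\tau F(z(s))}$. The area formula and $\int_0^\infty\tau^{b-1}e^{-\tau F}d\tau=(b-1)!\,F^{-b}$ now give (4). ∎

**Lemma 16.** Fix $x\in X$, let $z$ be given by (1), and let $\Delta=D(z,x)/F(z)\in[0,1]$. There are random integers $0\le J\le K\le d$, defined jointly with $z$, such that
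$$\mathbb E\left[\frac{A^J}{(1+(A-1)\Delta)^{K+1}}\right]=1\qquad\text{for every }A>0.\tag{6}$$

*Proof.* Let $a_i=f_i(x)$ and $\phi_i(s)=\min\{s,a_i\}+A(s-a_i)_+$. Each $\phi_i$ is an increasing homeomorphism of $[0,\infty)$. Hence $\tilde f_i=\phi_i\circ f_i$ is a regular family with the same sets $X_B$. Its sum is
$$\tilde F(z)=F(z)+(A-1)D(z,x).$$

Split $S_B$ into Borel pieces according to the set $O=\{i\in B:s_i>a_i\}$, and let $o=|O|$. We have $o\le|B|-1$, since otherwise $x$ would improve all the terms in $B$. On each piece, the map $s\mapsto\tilde s=(\phi_i(s_i))_{i\in B}$ is affine. Its linear part $V$ is diagonal, with entry $A$ on $O$ and entry $1$ elsewhere. Thus $\tilde\nu\,d\tilde S=(\det V)V^{-1}\nu\,dS$, and
$$
\begin{aligned}
(\tilde s\cdot\tilde\nu)\,d\tilde S&=\Big(A^o\sum_{i\in B\setminus O}s_i\nu_i+A^{o-1}\sum_{i\in O}\big(a_i+A(s_i-a_i)\big)\nu_i\Big)dS\\
&=\big((1-\theta)A^o+\theta A^{o-1}\big)(s\cdot\nu)\,dS,
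\qquad\text{where }\theta=\frac{\sum_{i\in O}a_i\nu_i}{s\cdot\nu}.
\end{aligned}
$$
Here $\theta\in[0,1]$ does not depend on $A$, and $\theta=0$ if $o=0$.

Apply (4) to the family $\tilde f_i$ with $\chi=1$, substitute the last two displays, and then apply (4) to the original family. This gives
$$1=\mathbb E\left[\frac{(1-\theta)A^o+\theta A^{o-1}}{(1+(A-1)\Delta)^{|\mathbf B|}}\right].$$
Let $K=|\mathbf B|-1$. Given $(\mathbf B,z)$, let $J=o-1$ with probability $\theta$, and $J=o$ otherwise. ∎

### B.2 Inverting the identity

**Lemma 17.** Suppose that random integers $0\le J\le K\le d$ and a random $\Delta\in[0,1]$ satisfy (6). Then, for every $\eta\in(0,1/2]$,
$$\Pr[\Delta<\eta]\ \ge\ \frac{\eta^d}{\sum_{i=0}^d\binom di^2\eta^i}\ \ge\ \frac{\eta^d}{(1+\sqrt\eta)^{2d}}.$$

*Proof.* For $h\in C^d[0,1]$ and $0\le j\le k\le d$, define
$$\Psi_h(\alpha,\beta)=\frac1{\alpha+\beta}\,h\Big(\frac\beta{\alpha+\beta}\Big),\qquad L_{k,j}h(t)=\frac{(-1)^k}{k!}\big(\partial_\alpha^{k-j}\partial_\beta^j\Psi_h\big)(1-t,t).$$
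Each $L_{k,j}$ is a linear differential operator of order at most $d$ with polynomial coefficients. We claim that
$$\mathbb E\,[L_{K,J}h(\Delta)]=h(0)\qquad\text{for every }h\in C^d[0,1].\tag{7}$$
Both sides are continuous linear functionals on $C^d[0,1]$. For $h_A(t)=1/(1+(A-1)t)$ we have $\Psi_{h_A}=1/(\alpha+A\beta)$, so
$$L_{k,j}h_A(t)=\frac{A^j}{(1+(A-1)t)^{k+1}}.$$
Thus (7) holds for $h_A$ by (6). For $|A-1|<1$, the series $h_A(t)=\sum_r(1-A)^rt^r$ converges in $C^d[0,1]$. Comparing coefficients gives (7) for every monomial. Polynomials are dense in $C^d[0,1]$, so the claim follows.

Now let $h(t)=(\eta-t)^d$, and apply (7) to
$$t\mapsto\frac1\kappa\int_0^\kappa(\eta-t-s)_+^d\,ds\qquad(0<\kappa<1).$$
These functions are in $C^d[0,1]$, and their derivatives of order at most $d$ are bounded uniformly in $\kappa$. The derivatives vanish for $t\ge\eta$, and for $t<\eta$ they tend to those of $h$ as $\kappa\to0$. By dominated convergence,
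$$\eta^d=\mathbb E\big[\mathbf 1[\Delta<\eta]\cdot L_{K,J}h(\Delta)\big].\tag{8}$$

It remains to bound $L_{k,j}h(t)$ for $0\le t<\eta$. By Taylor's formula, $\binom kjL_{k,j}h(t)$ is the coefficient of $u^{k-j}v^j$ in
$$\Psi_h(1-t-u,\,t-v)=\frac{\big(\eta-t-\eta u+(1-\eta)v\big)^d}{(1-u-v)^{d+1}}.$$
Since $\eta\le1-\eta$, the coefficients of this series are bounded in absolute value by those of
$$\frac{(\eta+(1-\eta)w)^d}{(1-w)^{d+1}}=\sum_{i=0}^d\binom di\eta^i\frac{w^{d-i}}{(1-w)^{d-i+1}},\qquad w=u+v.$$
The coefficient of $w^k$ in $w^r/(1-w)^{r+1}$ is $\binom kr$, and the coefficient of $u^{k-j}v^j$ in $w^k$ is $\binom kj$. Therefore
$$|L_{k,j}h(t)|\le\sum_i\binom di\binom k{d-i}\eta^i\le\sum_i\binom di^2\eta^i\le(1+\sqrt\eta)^{2d}.$$
Substituting this in (8) proves the lemma. ∎

### B.3 Removing regularity

**Lemma 18.** (i) The kernel instances described after Definition 7 are regular. (ii) Every family is a uniform limit of regular families.

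*Proof.* (i) Let $v$ be a point of the open segment between $y$ and $z$, close to $z$. It is interior to the ball. The required strict inequality holds at $v$ for the regularizer, if it is present, and for every $i$ with $p_i\cdot y\ne p_i\cdot z$. The other points $p_i$ lie in $(y-z)^\perp$, so there are at most $d-1$ of them and they are linearly independent. Some direction has a negative inner product with all of them. Move $v$ slightly in that direction.

(ii) Let $f$ be one of the terms, let $\mu=\min_Xf$, and let $X_s=\{y\in X:f(y)\le s\}$. For $\gamma>0$ and $t\ge\mu$, define
$$\psi(y,t)=\frac1\gamma\int_t^{t+\gamma}\operatorname{dist}(y,X_s)\,ds+\gamma^2\|y\|^2-\gamma(t-\mu).$$
This function is continuous, strictly convex in $y$, and strictly decreasing in $t$. It is non-negative at $t=\mu$ and non-positive at $t=f(y)+\gamma\|y\|^2$. So it has a unique root $t=f^\gamma(y)$ between these values, and $f^\gamma$ is continuous.

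If $y\ne z$ and $t=\max\{f^\gamma(y),f^\gamma(z)\}$, then $\psi(\cdot,t)<0$ on the open segment between $y$ and $z$. Hence $f^\gamma<t$ there, which gives regularity. At the root $t=f^\gamma(y)$ we also have $\operatorname{dist}(y,X_{t+\gamma})\le\gamma(t-\mu)=O(\gamma)$. By uniform continuity, $f\le f^\gamma+o(1)$ uniformly as $\gamma\to0$. Thus $f^\gamma\to f$ uniformly, and the sum of the new terms is positive for small $\gamma$. ∎

*Proof of Theorem 8.* For a regular family, combine Lemmas 16 and 17, and note that $(1+\sqrt{1/2})^2<3$.

For a general family, take regular families that converge to it uniformly. Since $X$ is compact, a subsequence of their distributions converges weakly to some $\pi$. The ratios $D(z,x)/F(z)$ converge uniformly. So for every $\eta'>\eta$, the closed set $\{z:D(z,x)\le\eta'F(z)\}$ eventually has probability at least $\eta^d/(1+\sqrt\eta)^{2d}$ along the subsequence. By the portmanteau theorem, the same holds under $\pi$. Let $\eta'$ decrease to $\eta$. ∎

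## C Main Proofs

We use the sets $W_x=\{(i,s):f_i(x)<s\}$, whose VC-dimension is bounded in Lemma 19.

*Proof of Lemma 10.* Write $\Delta(z,x)=D(z,x)/F(z)$. Let $\mu_z$ be the uniform probability measure on the union of intervals $\{(i,s):0<s<f_i(z)\}$. Then $\Delta(z,x)=\mu_z(W_x)$.

By Lemma 19 and Theorem 20 with $\nu=1/2$, every $z$ has a multiset of $r=O(d/\eta^2)$ pairs that estimates $\mu_z(W_x)$ within $\eta/8$, for all $x$ at once. The function $\Delta$ is uniformly continuous on $X\times X$. We can therefore use one such multiset on each part of a finite Borel partition of $X$, and obtain estimates $\hat\Delta$ with $|\hat\Delta-\Delta|\le\eta/4$ everywhere.

Let $R_x=\{z:\hat\Delta(z,x)\le3\eta/4\}$. Every point of $R_x$ $\eta$-dominates $x$. Also, $R_x$ contains every point that $(\eta/2)$-dominates $x$, so $\pi(R_x)\ge\rho:=(\eta/6)^d$ by Theorem 8.

For any $2N$ points, membership in $R_x$ is determined by the intersection of $W_x$ with $2Nr$ pairs. By Lemma 19 and Theorem 21, the probability that the sample misses some $R_x$ is at most
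$$2(4Nr+1)^{d+1}\,2^{-\rho N/2}.$$
This is at most $\delta$ once $N\ge C\rho^{-1}\big(d\log(dr/\rho)+\log(1/\delta)\big)$. The assumed bound on $N$ implies this, for a large enough constant. ∎

*Proof of Lemma 11.* Let $\eta=\varepsilon/10$.

**Step 1: sampling.** We show that, with probability at least $1-\delta$, all $z\in Z$ and $x\in X$ satisfy
$$|F_Q(z)-F_P(z)|\le\eta F_P(z),\qquad|D_Q(z,x)-D_P(z,x)|\le\eta F_P(z).\tag{9}$$
The regularizer cancels in both differences. Indices with $s_i=0$ contribute nothing, so we discard them and assume $t>0$. Fix $z\in Z$, and consider the $[0,1]$-valued functions
$$i\mapsto\frac{f_i(z)}{s_iF_P(z)}\qquad\text{and}\qquad i\mapsto\frac{(f_i(z)-f_i(x))_+}{s_iF_P(z)}\quad(x\in X).$$
A function of the second kind exceeds $a\ge0$ at $i$ exactly when $(i,f_i(z)-as_iF_P(z))\in W_x$. By Lemma 19, the class therefore has pseudo-dimension $O(d)$.

Under the distribution $s_i/t$, every function in the class has mean at most $1/t$. Also $t\le N$. Theorem 20, with $\alpha=\eta$, $\nu=1/N$ and failure probability $\delta/N$, shows that every empirical mean is within $\eta/t$ of the true mean. Multiplying by $tF_P(z)$ and taking a union bound over $Z$ gives (9).

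**Step 2: property (a).** Let $A_z$ be the closed set of queries that $z$ $\eta$-dominates with respect to $P$. The sets $A_z$, $z\in Z$, cover $X$, and $z\in A_z$. For $x\in A_z$, (9) gives
$$D_Q(z,x)\le\frac{2\eta}{1-\eta}F_Q(z).\tag{10}$$
Since $2\eta/(1-3\eta)\le3\eta$, Lemma 5 yields
$$D_G(z,x)\le3\eta F_G(x)\qquad(x\in A_z,\ G\in\{P,Q\}).\tag{11}$$
By Lemma 5 again, the segment from $x$ to $z$ proves (a).

**Step 3: property (b).** For $z,z'\in Z$, let $\hat H_G(z,z')$ be the minimum of $\max_jM_G(z_j,z_{j+1})$ over all chains $z=z_0,\dots,z_r=z'$ in $Z$ with $r\ge1$. We claim that
$$H_G\le\hat H_G\le(1+6\eta)H_G\quad\text{on }Z\times Z.\tag{12}$$
The first inequality follows from Lemma 5, applied to polygonal paths.

For the second, let $\Gamma$ be the image of a path from $z$ to $z'$. The finitely many closed sets $A_y\cap\Gamma$, $y\in Z$, cover the connected set $\Gamma$. Hence there is a chain from $z$ to $z'$ in which every two consecutive anchors $y,y'$ have a common point $x\in A_y\cap A_{y'}\cap\Gamma$. By (11),
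$$M_G(y,y')\le F_G(x)+D_G(y,x)+D_G(y',x)\le(1+6\eta)\max_\Gamma F_G.$$
This proves (12).

For anchors $y,y'$ we have $M_G(y,y')=F_G(y)+D_G(y',y)$. So (9) gives
$$|M_Q(y,y')-M_P(y,y')|\le\eta\big(F_P(y)+F_P(y')\big)\le2\eta M_P(y,y').$$
Together with (12), this shows that $H_P$ and $H_Q$ are within a factor $(1+6\eta)/(1-2\eta)\le1+\varepsilon$ of each other on $Z\times Z$. No step used the compactness of $X$. ∎

*Proof of Theorem 12.* Apply Lemma 10 with $\eta=\varepsilon/10$, and then Lemma 11, each with failure probability $\delta/2$. This gives the bounds on $N$ and $m$, after absorbing factors polynomial in $d$ into $C^d$.

If $z$ minimizes $D_Q(z,x)/F_Q(z)$ over $Z$, then it satisfies (10). By (9),
$$D_P(z,x)\le\Big(\frac{2\eta(1+\eta)}{1-\eta}+\eta\Big)F_P(z)\le4\eta F_P(z).$$
So $z$ $4\eta$-dominates $x$ for both costs. Since $4\eta/(1-4\eta)\le\varepsilon$, Lemma 5 completes the proof. ∎

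*Proof of Theorem 13.* Queries that are $\varepsilon$-separated in $\mathbb R^d$ remain so in any ball that contains them. Theorem 9 thus gives the first claim. For the second, let $\mu=\inf F_P$.

**Case $\mu>0$.** Let $\eta=\varepsilon/10$ and $\gamma=\eta\mu/(2n+2)$. By Dickson's lemma, the set of vectors $(\lfloor f_i(x)/\gamma\rfloor)_{i=0}^n$, $x\in\mathbb R^d$, has finitely many minimal elements. Let $X$ be a ball that contains a query for each of them. Then every $x\in\mathbb R^d$ has some $x'\in X$ with $f_i(x')\le f_i(x)+\gamma$ for all $i$. It follows that $D(z,x)\le D(z,x')+\eta\mu/2$ for every $z$.

An $(\eta/2)$-dominating set for $X$ is therefore $\eta$-dominating for $\mathbb R^d$. Lemma 10 provides such a set, and Lemma 11 then provides the coreset.

**Case $\mu=0$.** Here $\lambda=0$. Choose queries $z_j$ with $F_P(z_j)\to0$. After passing to a subsequence, some index $i$ satisfies $f_i(z_j)/F_P(z_j)\to a>0$. Let $Q=\{p_i\}$ and $u_i=1/a$, and let $Z$ be a tail of the sequence on which $F_P$ and $F_Q$ are within a factor $1+\varepsilon$.

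Both costs are positive and tend to $0$ along $Z$. Lemma 5 gives $H_G(x,z_j)\le F_G(x)+F_G(z_j)$ for $G\in\{P,Q\}$. Taking $j$ large proves (a). Letting $j\to\infty$ shows that $H_G(x,y)=\max\{F_G(x),F_G(y)\}$ for all $x,y$, which proves (b). ∎

## D Bounding the VC-dimension

**Lemma 19.** For a kernel instance, the sets $W_x$ have at most
$$\sum_{j\le d+1}\binom{2k}j\le(2k+1)^{d+1}$$
distinct intersections with any $k$ pairs $(i,s)$. In particular, their VC-dimension is $O(d)$.

*Proof.* Lift $x$ to $(x,f_0(x))\in\mathbb R^{d+1}$. For $i\ge1$, the set $\{t:\varphi_i(t)<s\}$ is an open interval, possibly empty or unbounded. So whether $(i,s)\in W_x$ is determined by the position of the lifted point relative to at most two open halfspaces. For $i=0$, one halfspace suffices. A collection of $2k$ open halfspaces in $\mathbb R^{d+1}$ has at most $\sum_{j\le d+1}\binom{2k}j$ membership patterns, and this is less than $2^k$ once $k\ge Cd$. ∎

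## E Known results

We use the following classical facts.

- **Helly's theorem.** If finitely many convex sets in $\mathbb R^d$ have empty intersection, then so do some $d+1$ or fewer of them.
- **Dickson's lemma.** Every subset of $\mathbb N^n$ has finitely many coordinatewise minimal elements.
- **The area formula** [10, §3.2]. The change of variables formula holds for injective locally Lipschitz maps on rectifiable sets. In particular, an affine map with invertible linear part $V$ sends the normal surface element $\nu\,dS$ of a Lipschitz hypersurface to $|\det V|\,V^{-\top}\nu\,dS$.

The classes to which we apply the next two theorems are jointly Borel in the sample point and a Euclidean parameter, so the usual measurability conditions hold.

**Theorem 20 ([16]).** Let $\Phi$ be a class of $[0,1]$-valued functions of pseudo-dimension at most $v$, where $v\ge1$, and let $\alpha,\nu,\delta\in(0,1/2]$. With probability at least $1-\delta$, an i.i.d. sample of size at least $\frac C{\alpha^2\nu}\big(v\log\frac1\nu+\log\frac1\delta\big)$ has empirical means that satisfy
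$$|\hat{\mathbb E}\phi-\mathbb E\phi|\le\alpha\max\{\mathbb E\phi,\nu\}\qquad\text{for all }\phi\in\Phi.$$

**Theorem 21 ([5]).** Suppose that a collection of sets, each of probability at least $\rho$, has at most $\Pi$ distinct intersections with any $2N$ points, where $N\ge8/\rho$. Then an i.i.d. sample of size $N$ misses one of the sets with probability at most $2\,\Pi\,2^{-\rho N/2}$.
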